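# A dichotomy for the fractional group Steiner tree problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which families of groups force the cut relaxation of the rooted, undirected group Steiner tree problem to have highly fractional solutions. Fix a family of groups, none containing another, and let the graph and its weights vary. If there are at most two groups, or at most one group has more than one vertex, then some optimal solution has denominators bounded independently of the graph. Every other family, already the three groups $\{a,b\},\{b,c\},\{a,c\}$, is universal: disregarding edges of weight zero, every nonempty rational polytope is affinely isomorphic to the set of optimal solutions of some instance. The encoding is stable under approximation. As a result, there is an absolute constant $\varepsilon_0>0$ such that, for each universal family and infinitely many $n$, some $n$-vertex instance has no $(1+\varepsilon_0)$-approximate solution whose support size or common denominator is below $\varepsilon_0n$. For the same families, the best solution with a common denominator given in the input is NP-hard to approximate within $1+\varepsilon_0$.

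**Key words:** fractional group Steiner tree problem, fractionality, dichotomy, multiflow locking, universality of linear programs, hardness of approximation

## 1. Introduction

**Problem definition.** An instance of the rooted group Steiner tree problem [19] consists of an undirected graph $G=(V,E)$ with $n$ vertices and $m$ edges, weights $w:E\to\mathbb R_{\ge0}$, a root $r$, and a family $\mathcal G=\{G_1,\dots,G_k\}$ of subsets of $V\setminus\{r\}$ called *groups*. The graph need not be connected, but each group must meet the component of $r$. The *fractional group Steiner tree problem* (FGST) is

$$
\begin{aligned}
\min\ & w^Tz\\
\text{s.t. }\ & z(\delta(S))\ge1\quad\text{for all }S\subseteq V\setminus\{r\}\text{ containing a group},\\
& z\ge0,
\end{aligned}\tag{1}
$$

where $z(\delta(S))$ is the sum of $z_e$ over the edges leaving $S$. Let $\mathrm{LP}$ be its optimal value. A vector is *$1/Q$-integral* if its entries are multiples of $1/Q$, and $\mathrm{LP}_Q$ denotes the least cost of a feasible vector of this kind. Thus $\mathrm{LP}_1$ is the weight of an optimal group Steiner tree. In general, $Q\cdot\mathrm{LP}_Q$ is the least cost of joining every group to $r$ by $Q$ edge-disjoint paths when edges may be bought repeatedly.

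A group containing another group is redundant, so we assume there is none. The vertices in the groups are *terminals*, and $T$ denotes their set. The family $\mathcal G$, up to renaming of terminals, is the *pattern* of the instance.

**Motivation and related problems.** Jelić [13] gave a fully polynomial time approximation scheme for (1). It raises every variable in every iteration, so its output is positive on all edges. One may ask whether a near-optimal solution has to be spread thinly over a large part of the graph.

The two special cases that motivate [13] suggest that it does not. For the Steiner tree problem, where all groups are singletons, $\mathrm{LP}_Q\le(1+10/Q)\mathrm{LP}$ [7, 10]. For set cover, where $G$ is a star centred at $r$, randomized rounding [18] gives $\mathrm{LP}_Q\le(1+\varepsilon)\mathrm{LP}$ with $Q=O(\varepsilon^{-2}\log(2k))$. Neither bound depends on the size of the graph. We therefore ask: *for which patterns does $\mathrm{LP}_Q/\mathrm{LP}$ tend to 1 uniformly over all graphs?* This paper gives a complete answer.

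## 2. Previous work

Approximation schemes for (1) are due to Garg and Khandekar [5] and Jelić [13]. The ratio $\mathrm{LP}_1/\mathrm{LP}$ is polylogarithmic in $n$ and $k$ [6] and can be $\Omega(\log^2k)$ [9]. Hajiaghayi and Yun [8] recently obtained an $O(\log n\log k)$-approximation relative to the integral optimum. These results do not determine the behaviour of $\mathrm{LP}_Q$ for large $Q$.

Our question is modelled on Karzanov's fractionality problem for multiflows, where the commodity graph is fixed and the network varies; see Hirai [11]. Our positive result extends a consequence of the parsimonious property of Goemans and Bertsimas [7], which covers singleton groups. It uses the following theorem. Two subsets $S,S'$ of a set $U$ *cross* if $S\cap S'$, $S\setminus S'$, $S'\setminus S$ and $U\setminus(S\cup S')$ are all nonempty.

**Theorem 1** (Karzanov and Lomonosov [14]; see [4])**.** *Let $U$ be a set of vertices in a multigraph in which all other vertices have even degree. Let $\mathcal L$ be a family of subsets of $U$ with no three pairwise crossing members. Then there is a collection of edge-disjoint paths with ends in $U$ such that, for each $S\in\mathcal L$, the number of paths with exactly one end in $S$ equals the minimum size of a cut between $S$ and $U\setminus S$.*

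The classical example showing that the hypothesis on $\mathcal L$ is needed is the star with four leaves. Our construction starts from this star.

Linear programs have been encoded in directed two-commodity flows by Itai [12], in three-way transportation polytopes by De Loera and Onn [1], and in fractional set cover by Průša and Werner [17]. The last result applies to FGST when the number of groups is unbounded. Ding, Kyng and Zhang [2] made Itai's reduction nearly linear in size, with a polynomial loss in accuracy. Lemma 2 below is a variant of Itai's homologous flows. For our question the pattern must stay fixed, and the loss in accuracy must be a constant. The use of expanders to enforce approximate equalities goes back to Papadimitriou and Yannakakis [15].

## 3. The dichotomy

**Definition 1.** *A group is* large *if it has at least two vertices. A pattern is* tame *if it has at most two groups or at most one large group. Otherwise it is* wild.

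For a tame pattern, (1) reduces to the metric closure of $T\cup\{r\}$, and $\mathrm{LP}_Q\le(1+k|T|/Q)\mathrm{LP}$ in every graph (Theorem 2).

Every wild pattern can simulate the polytopes

$$P(A)=\{x\ge0: Ax=0,\ \mathbf 1^Tx=1\}.$$

For integer matrices with bounded column norms, the simulation has linear size, and the excess cost of a solution is at least a constant times the residual

$$\rho_A(x)=\|Ax\|_1+|1-\mathbf 1^Tx|$$

of the vector $x$ that it encodes (Theorem 3). We draw three consequences for each fixed wild pattern.

- In the worst case, $\mathrm{LP}_Q\le(1+\varepsilon)\mathrm{LP}$ holds for all $Q$ only beyond a threshold of order $n/\varepsilon$, when $\varepsilon$ is below an absolute constant (Theorem 4). This matches Proposition 1.
- When $Q$ is part of the input, $\mathrm{LP}_Q$ has no polynomial time approximation scheme unless P = NP (Theorem 5).
- Every nonempty rational polytope occurs as an optimal face, up to affine isomorphism and edges of weight zero (Theorem 6).

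### 3.1. Preliminaries

We begin with an upper bound that follows from standard uncrossing.

**Proposition 1.** *Every instance satisfies $\mathrm{LP}_Q\le(1+k(n-1)/Q)\mathrm{LP}$.*

**Proof.** Let $z$ be an optimal vertex of (1) with support $E'$, and let $\chi(S)$ be the incidence vector of $\delta(S)\cap E'$. The vectors $\chi(S)$ of the tight sets span $\mathbb R^{E'}$. By submodularity, the tight sets containing a given group are closed under union and intersection, and they satisfy $\chi(S)+\chi(S')=\chi(S\cap S')+\chi(S\cup S')$.

Let $S_1\subset\dots\subset S_l$ be a maximal chain of these sets, and let $S$ be any one of them. The set $(S\cap S_{j+1})\cup S_j$ is $S_j$ or $S_{j+1}$. Hence $\chi(S\cap S_{j+1})-\chi(S\cap S_j)$ is $0$ or $\chi(S_{j+1})-\chi(S_j)$. Since $S_1\subseteq S\subseteq S_l$, summing over $j$ shows that the chain spans $\chi(S)$. Thus $|E'|\le k(n-1)$.

If $y$ is an optimal dual solution, complementary slackness gives $w(e)=\sum_{S:e\in\delta(S)}y_S\le\mathrm{LP}$ for $e\in E'$. Rounding $z$ up to multiples of $1/Q$ proves the bound. □

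Next we reduce all wild patterns to four. Consider the following operations on a pattern:

- *grounding* a terminal $t$ removes all groups containing $t$;
- *erasing* $t$ removes it from every group, and is allowed if $\{t\}$ is not a group;
- *identifying* two terminals replaces them by one.

After each operation we discard repeated and non-minimal groups, and regard terminals that no longer occur as erased. A pattern obtained in this way is a *minor* of the original one. Writing $ab$ for $\{a,b\}$, we call the following patterns *basic*:

- the *triangle* $\{ab,bc,ac\}$;
- the *claw* $\{ac,bc,cd\}$;
- the *square* $\{ab,bc,cd,ad\}$;
- the *fork* $\{a,bc,cd\}$.

**Lemma 1.** *Every wild pattern has a basic minor.*

**Proof.** Pass to a wild minor with the fewest terminals. Any further operation makes it tame.

Suppose that $\{a\}$ is a group. Grounding $a$ removes only this group, so there are exactly two other groups $R,R'$, both large. Choose $b\in R\setminus R'$ and $d\in R'\setminus R$, and identify all remaining terminals of $R\cup R'$. This gives the fork. We may now assume that all groups are large. Grounding then shows that each terminal is missed by at most two groups.

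Suppose that all groups have size at least three. When $t$ is erased, the groups that contained $t$ stay distinct, minimal and large. Hence each terminal lies in at most two groups. If two groups shared two terminals, these terminals would lie in exactly the same groups, and erasing one would leave all groups incomparable and large. So any two groups share at most one terminal. But then erasing any terminal leaves all groups incomparable and large, a contradiction.

Thus some group is $\{s,t\}$. Divide the other groups into the family $\mathcal A$ of those containing $s$, the family $\mathcal B$ of those containing $t$, and the family $\mathcal C$ of those containing neither. We may assume $|\mathcal A|\ge|\mathcal B|$, and we know that $|\mathcal A|+|\mathcal C|\le2$.

*Case 1: $\mathcal C=\emptyset$.* If $\mathcal B\neq\emptyset$, identifying all terminals other than $s,t$ gives the triangle. Otherwise $\mathcal A=\{R,R'\}$. Keeping $s$, $t$, one terminal of $R\setminus R'$ and one of $R'\setminus R$, and erasing the rest, gives the claw.

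*Case 2: $\mathcal C=\{N\}$.* Here $\mathcal A=\{R\}$ and $|\mathcal B|\le1$. Choose $u\in N\setminus R$. Identify $u$ with $t$, and identify all terminals outside $\{s,t,u\}$ with one another. This gives the triangle unless $\mathcal B=\{\{t,u\}\}$. In that case choose $u'\in N\setminus\{u\}$. The symmetric operation gives the triangle unless $R=\{s,u'\}$. If both exceptions occur, erasing everything outside $\{s,t,u,u'\}$ gives the square.

*Case 3: $|\mathcal C|=2$.* Here $\mathcal A=\mathcal B=\emptyset$, and erasing $s$ leaves a wild pattern, a contradiction. □

An instance whose pattern is a minor of $\mathcal G$ yields an equivalent instance with pattern $\mathcal G$. Add a new vertex for each terminal $t$ of $\mathcal G$, and let these vertices form the groups. Leave the vertex isolated if $t$ is eventually erased. Otherwise join it by an edge of weight zero to $r$, if $t$ is eventually grounded, or to the terminal that $t$ becomes.

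Setting the new edges to 1 preserves feasibility and cost, and the cuts that avoid them give exactly the old constraints. We always fix these edges at 1 and do not count them as coordinates. It therefore suffices to treat the basic patterns.

Finally, we put linear systems in a convenient form. Let $A$ be an integer matrix with $q$ columns, each of $\ell_1$-norm at most a positive integer $\Delta$. We define two digraphs $H_1,H_2$ with disjoint node sets and the same arc set $[q]\times[\Delta]$.

The digraph $H_1$ has a hub and one node for each nonzero row. For each entry $A_{ij}$, reserve $|A_{ij}|$ of the arcs $(j,\cdot)$, using each arc at most once. Direct them from node $i$ to the hub if $A_{ij}>0$, and in the opposite direction if $A_{ij}<0$. Unreserved arcs are loops at the hub. In $H_2$, the arcs $(j,1),\dots,(j,\Delta)$ form a separate directed cycle for each $j$.

For a vector $\xi$ on the arcs, let $I_h(\xi)$ be the sum of $|\text{outflow}-\text{inflow}|$ over the nodes of $H_h$, and put $I=I_1+I_2$.

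**Lemma 2.** *Let $\xi\ge0$ and $x_j=\Delta\xi_{(j,1)}$. Then*

$$\rho_A(x)\le\Delta^2\big(I(\xi)+|1-\mathbf 1^T\xi|\big).$$

*The right-hand side vanishes if and only if $x\in P(A)$ and $\xi_{(j,l)}=x_j/\Delta$ for all $j,l$.*

**Proof.** Going around each cycle of $H_2$ in both directions gives

$$\eta:=\sum_{j,l}|\xi_{(j,l)}-\xi_{(j,1)}|\le\tfrac{\Delta}{2}I_2(\xi).$$

Moreover, $\|Ax\|_1\le\Delta(I_1(\xi)+\eta)$ and $|1-\mathbf 1^Tx|\le|1-\mathbf 1^T\xi|+\eta$. This proves the inequality and the "only if" part. Conversely, the stated $\xi$ has total 1 and is conserved in $H_2$ and at every row node of $H_1$, hence also at the hub. □

### 3.2. Construction

The instance has two parts. The *network* has four outer vertices. It provides the connectivity of a four-leaf star at the least possible price exactly when its capacities describe a circulation in both $H_1$ and $H_2$. The *frame* is a graph of constant size that forces a prescribed amount of this star to be bought.

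#### 3.2.1. The network

Let

$$\mathbf s_0=(1,1,1),\quad \mathbf s_1=(1,-1,-1),\quad \mathbf s_2=(-1,1,-1),\quad \mathbf s_3=(-1,-1,1).$$

Each vertex is black or white and has a position $\phi(v)\in\mathbb Z^3$. Different vertices may share a position. Each edge has a label in $\{0,1,2,3\}$.

1. Create four black *corners* $C_0,\dots,C_3$ with $\phi(C_g)=5\mathbf s_g$. All other vertices are called *inner*. For each arc $\alpha$, create a white vertex $X_\alpha$ at the origin.

2. For a node $v$ of $H_1$ let $(i,j,l)=(0,1,2)$, and for a node $v$ of $H_2$ let $(i,j,l)=(2,3,0)$. Create a path $Y_v^1,\dots,Y_v^5$, alternately black and white and starting with black. Its edges have labels $l,j,i,l$, and its vertices have positions
$$\mathbf s_i,\quad \mathbf s_i-\mathbf s_l,\quad \mathbf s_i+\mathbf s_j-\mathbf s_l,\quad \mathbf s_j-\mathbf s_l,\quad \mathbf s_j.$$
Join $Y_v^1$ to $X_\alpha$ with label $i$ for every arc $\alpha$ leaving $v$. Join $Y_v^5$ to $X_\alpha$ with label $j$ for every arc $\alpha$ entering $v$. A loop does both.

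3. Step 2 assigns the label pairs $\{i,l\}$, $\{i,j\}$, $\{j,l\}$ to $Y_v^1,Y_v^3,Y_v^5$. For each of these three vertices $Y$ and each of the two labels $g$ outside its pair, attach a new white vertex at $\phi(Y)-\mathbf s_g$ by an edge labelled $g$.

4. Whenever a white vertex has no edge labelled $g$, join it to $C_g$ with label $g$.

Each $X_\alpha$ has exactly one edge of each label after Step 2. All inner positions lie in $[-4,4]^3$. The following facts are read directly from the construction.

**Fact 1.**

*i) Every edge joins a white vertex $v$ to a black vertex $v'$. If its label is $g$, the coordinates of $\phi(v')-\phi(v)$ are nonzero integers with the signs of $\mathbf s_g$.*

*ii) The eleven vertices created for one node send six edges to each of $C_i,C_j$, and five edges to each of the other two corners.*

The *length* of an edge $e=vv'$ is $\ell(e)=\|\phi(v)-\phi(v')\|_1\le27$.

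#### 3.2.2. The frame

The frame is a graph on $T\cup\{r\}$. Four of its vertices are identified with the corners, in any order. If $S\subseteq T$ contains $j$ corners, put $\kappa(S)=\min\{j,4-j\}$. For capacities $u$ on the frame edges, define

$$F_S(u,\sigma)=u(\delta(S))+\kappa(S)\sigma.$$

This would be the minimum cut value for $S$ if the network were a star with edges of capacity $\sigma$.

For each basic pattern we specify a frame, a point $(u^*,\sigma^*)$, and a list $\mathcal D$ of sets with coefficients $\theta_S$. We give the list by writing down its forms $F_S$.

**Triangle.** The corners are $r,a,b,c$. The edges are $ra,rb,rc$, with $u^*\equiv1/4$ and $\sigma^*=1/4$. The coefficients are $\theta=(1,1,1,-2)$ for

$$
\begin{gathered}
F_{ab}=u_{ra}+u_{rb}+2\sigma,\qquad F_{bc}=u_{rb}+u_{rc}+2\sigma,\qquad F_{ac}=u_{ra}+u_{rc}+2\sigma,\\
F_{abc}=u_{ra}+u_{rb}+u_{rc}+\sigma.
\end{gathered}
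$$

**Claw.** The corners are $a,b,c,d$. The edges are $ra,rb,rd$, with $u^*\equiv1/3$ and $\sigma^*=1/3$. The coefficients are $\theta=\frac12(1,1,1,-1)$ for

$$
\begin{gathered}
F_{ac}=u_{ra}+2\sigma,\qquad F_{bc}=u_{rb}+2\sigma,\qquad F_{cd}=u_{rd}+2\sigma,\\
F_{abcd}=u_{ra}+u_{rb}+u_{rd}.
\end{gathered}
$$

**Square and fork.** The corners are $r,b,c,d$. The edges are $ab,ad,rc$ with $u^*=1/4$, and $ra$ with $u^*=1/2$. We take $\sigma^*=1/4$. The coefficients are $\theta=(1,0,2,-1,-1)$ for

$$
\begin{gathered}
F_{bc}=u_{ab}+u_{rc}+2\sigma,\qquad F_{cd}=u_{ad}+u_{rc}+2\sigma,\qquad F_{abd}=u_{ra}+2\sigma,\\
F_{ad}=u_{ab}+u_{ra}+\sigma,\qquad F_{abcd}=u_{ra}+u_{rc}+\sigma.
\end{gathered}
$$

**Proposition 2.** *For each basic pattern:*

*i) Every set in $\mathcal D$ contains a group, and each of the three splits of the corners into two pairs is induced by exactly one set in $\mathcal D$.*

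*ii) The system $F_S=1$, $S\in\mathcal D$, has the unique solution $(u^*,\sigma^*)$.*

*iii) Identically in $u$ and $\sigma$, we have $\sum_{S\in\mathcal D}\theta_S(F_S-1)=\sigma/\sigma^*-1$. Also $\sum_S|\theta_S|\le5$.*

*iv) $F_S(u^*,\sigma^*)\ge1$ for every $S\subseteq T$ containing a group.*

**Proof.** Parts i) and iii) follow by inspection. By iii), the system in ii) forces $\sigma=\sigma^*$, and substitution then gives $u=u^*$.

For iv), it remains to check the sets outside $\mathcal D$. The triangle has none. For the claw, $abc,acd,bcd$ have value 1. In the last frame, $a,ab,bcd$ have value 1 and $ac,abc,acd$ have value $3/2$. □

We now define the weights. A frame edge $e$ has weight $10\,|\{S\in\mathcal D:e\in\delta(S)\}|$. A network edge starts with weight $\ell(e)$. For each $S\in\mathcal D$ that separates one corner from the other three, we add 10 to all network edges at that corner. All weights are positive integers at most 40. Put

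$$K=10|\mathcal D|\in\{40,50\},\qquad \gamma=11/\sigma^*\in\{33,44\}.$$

The *marked edge* $e_j$ is the edge labelled 0 at $X_{(j,1)}$.

## 4. Analysis

### 4.1. Tame patterns

**Theorem 2.** *For an instance with a tame pattern, $\mathrm{LP}$ equals the value of (1) on the metric closure of $r$ and the terminals in its component. Moreover, $\mathrm{LP}_Q\le(1+k|T|/Q)\mathrm{LP}$ for every $Q$, and $\mathrm{LP}_{Q_0}=\mathrm{LP}$ for an integer $Q_0$ depending only on $|T|$.*

**Proof.** Delete all vertices outside the component of $r$. The groups can be divided into two classes, each of which is a single group or consists of singletons. Let $\mathcal F_h$, $h=1,2$, be the family of subsets of $T$ containing a group of class $h$.

If $S,S'\in\mathcal F_h$, then $\mathcal F_h$ contains both $S\cap S'$ and $S\cup S'$, or both $S\setminus S'$ and $S'\setminus S$. For a single group the first alternative always holds. For singletons it holds if $S\cap S'$ contains one of them, and the second holds otherwise.

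Let $U=T\cup\{r\}$, and let $\mathrm{LP}'$ be the value on the metric closure. Write its optimal dual solutions as $y=y^1+y^2$, with $y^h\ge0$ supported on $\mathcal F_h$. Choose such a pair minimizing $\sum_Sy_S|S||U\setminus S|$.

If two sets in the support of $y^h$ crossed, we could move a small amount of weight from them to one of the two pairs above. This keeps the dual value, increases the load on no edge, and strictly decreases the chosen sum. Hence the support of $y$ has no three pairwise crossing sets.

Let $z$ be a rational optimal solution in $G$, and choose $N$ so that all $Nz_e$ are even integers. Apply Theorem 1 to the support of $y$ and the multigraph with $Nz_e$ copies of each edge $e$. Each set in the support separates the ends of at least $N$ of the resulting paths. By dual feasibility, the weight of a path is at least the sum of $y_S$ over the sets separating its ends. Summing over the paths gives $N\,\mathrm{LP}\ge N\sum_Sy_S=N\,\mathrm{LP}'$.

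Conversely, routing a solution on the metric closure along shortest paths preserves feasibility, cost and $1/Q$-integrality. Thus $\mathrm{LP}=\mathrm{LP}'$, and Proposition 1, applied to the metric closure, gives the bound on $\mathrm{LP}_Q$. Finally, for a given $|T|$ only finitely many polyhedra arise on the metric closure. Take $Q_0$ to be a common denominator of their vertices. □

### 4.2. Wild patterns

Let $z\ge0$ be capacities on the network. We use the following notation.

- For an inner vertex $v$, $z_g(v)$ is the total capacity of its edges labelled $g$. Put $\mathrm{osc}(v)=\max_gz_g(v)-\min_gz_g(v)$ and $D=\sum_v\mathrm{osc}(v)$.
- $\zeta_\alpha=z_0(X_\alpha)$ and $\sigma=11\sum_\alpha\zeta_\alpha$.
- $\mu_g$ is the total capacity of the network edges at $C_g$.
- $\lambda(S)$ is the minimum capacity of a cut in the network between the corners in $S$ and the other corners. Put $\lambda_i=\lambda(\{C_0,C_i\})$ for $i=1,2,3$.

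The *waste* of $z$ is

$$W=\ell^Tz-10(\lambda_1+\lambda_2+\lambda_3).$$

The key point is that the waste controls all deviations, with constants independent of the size of the network.

**Lemma 3.** *For every $z\ge0$,*

$$D\le W,\qquad I(\zeta)\le3W,\qquad|\mu_g-\sigma|\le11W,\qquad|\lambda_i-2\sigma|\le23W.$$

**Proof.** For $i=1,2,3$, take a maximum flow from $\{C_0,C_i\}$ to the other two corners. Let $f_i(e)\in[-z_e,z_e]$ be its value on $e$ in the direction in which the coordinate $\phi_i$ decreases. Let $\ell_i(e)\ge1$ be the size of that decrease. The sources have $\phi_i=5$ and the sinks have $\phi_i=-5$, so $\sum_e\ell_i(e)f_i(e)=10\lambda_i$. Therefore

$$W=\sum_{i=1}^3\sum_e\ell_i(e)\big(z_e-f_i(e)\big)\ \ge\ \sum_{i=1}^3\sum_e\big(z_e-f_i(e)\big).\tag{2}$$

Fix an inner vertex $v$, and let $\{i,j,l\}=\{1,2,3\}$. Orient the edges so that $\phi_i$ decreases. By Fact 1, the edges labelled $0$ or $i$ all enter $v$ and the others all leave it, or the reverse. Put $h_i=z_0(v)+z_i(v)-z_j(v)-z_l(v)$. Conservation of $f_i$ gives

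$$|h_i|\le\sum_{e\ni v}\big(z_e-f_i(e)\big).$$

Since $z_0(v)-z_i(v)=(h_j+h_l)/2$ and $z_i(v)-z_j(v)=(h_i-h_j)/2$, we have $\mathrm{osc}(v)\le\frac12\sum_i|h_i|$. Summing over $v$ counts each edge at most twice, so (2) gives $D\le W$.

Now let $v$ be a node of $H_1$ or $H_2$. The total capacities joining $Y_v^1$ and $Y_v^5$ to the vertices $X_\alpha$ differ by at most $\sum_{t=1}^5\mathrm{osc}(Y_v^t)$. Of the four edges at $X_\alpha$, one has capacity $\zeta_\alpha$, and the other three are within $\mathrm{osc}(X_\alpha)$ of it. Summing over all nodes gives $I(\zeta)\le3D$.

Next, sort the inner vertices into *types* by their role in the construction. The vertices $X_\alpha$ form one type, and each digraph contributes eleven more. Sort the edges in the same way, so that each vertex type meets exactly one edge type of each label.

The total capacities of two edge types that meet at a vertex type differ by at most the sum of $\mathrm{osc}$ over that vertex type. The graph of vertex types is connected. Following a simple path in it, we see that each edge type has total capacity within $D$ of $\sum_\alpha\zeta_\alpha$. By Fact 1, each corner meets $6+5=11$ edge types. Hence $|\mu_g-\sigma|\le11D$.

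Finally, $\mu_0+\mu_i-\lambda_i$ is the sum of $z_e-f_i(e)$ over the edges at $C_0$ and $C_i$. It lies in $[0,W]$ by (2), which gives the last inequality. □

**Lemma 4.** *For each $\zeta\ge0$ with $I(\zeta)=0$, there is exactly one $z$ with $D=0$ and $z_0(X_\alpha)=\zeta_\alpha$ for all $\alpha$. Its entries are sums of entries of $\zeta$. It satisfies $W=0$, $\mu_g=\sigma$, and $\lambda(S)=\kappa(S)\sigma$ for all $S$.*

**Proof.** The four edges at $X_\alpha$ must have capacity $\zeta_\alpha$. All other edges created for a node $v$ must have capacity equal to both the inflow and the outflow of $\zeta$ at $v$. These agree, so $z$ exists and is unique. Fact 1 gives $\mu_g=\sigma$.

Sending $z_e$ units along every edge in the direction of decreasing $\phi_i$ is a flow of value $2\sigma=\mu_0+\mu_i$. It is therefore maximum, so $\lambda_i=2\sigma$, and the equality in (2) gives $W=0$. This flow carries a net amount $\sigma$ across every cut that separates one corner $C_g$ from the other three. Such a cut thus has capacity at least $\sigma=\mu_g$. □

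**Theorem 3.** *Fix a wild pattern. There are constants $K\in\{40,50\}$ and $\gamma\in\{33,44\}$ with the following property. Let $A$ be an integer matrix with $q$ columns, each of $\ell_1$-norm at most a positive integer $\Delta$. In $O(\Delta q)$ time one can construct an instance with this pattern, $O(\Delta q)$ vertices and edges, integer weights at most 40, and marked edges $e_1,\dots,e_q$. With $x(z)=\gamma\Delta(z_{e_1},\dots,z_{e_q})$, the following hold.*

*i) Every feasible $z$ satisfies*

$$w^Tz\ \ge\ K+\frac{\rho_A(x(z))}{250\Delta^2}.$$

*ii) With edges of weight zero fixed at 1, the map $z\mapsto x(z)$ is an affine bijection from the feasible vectors of cost $K$ onto $P(A)$. If $x\in P(A)$ is $1/\nu$-integral, its preimage is $1/(\gamma\Delta\nu)$-integral.*

**Proof.** By Section 3.1 we may assume that the pattern is basic. Use the instance of Section 3.2, and let $u$ be the restriction of $z$ to the frame. Minimizing over the sides of the inner vertices shows that $z\ge0$ is feasible exactly when

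$$u(\delta(S))+\lambda(S)\ge1\quad\text{for all }S\subseteq T\text{ containing a group}.\tag{3}$$

For $S\in\mathcal D$, define

$$
\hat F_S=u(\delta(S))+\begin{cases}\lambda(S)&\text{if }\kappa(S)=2,\\ \mu_g&\text{if }S\text{ separates }C_g\text{ from the other corners},\\ 0&\text{if }\kappa(S)=0.\end{cases}
$$

If $z$ is feasible, then $\hat F_S\ge1$ by (3). The choice of weights and Proposition 2 i) give

$$\Theta:=w^Tz-K=W+10\sum_{S\in\mathcal D}(\hat F_S-1),\tag{4}$$

and all terms on the right are nonnegative.

By Lemma 3, $|F_S(u,\sigma)-1|\le(\hat F_S-1)+23W\le23\Theta$. Proposition 2 iii) now gives $|\sigma/\sigma^*-1|\le115\Theta$. Put $\xi=\gamma\zeta$. Then $\mathbf 1^T\xi=\sigma/\sigma^*$ and $I(\xi)\le3\gamma W\le132\Theta$. Since $x(z)_j=\Delta\xi_{(j,1)}$, Lemma 2 yields $\rho_A(x(z))\le247\Delta^2\Theta$. This proves i).

Suppose that $\Theta=0$. By Lemma 2, $x(z)$ lies in $P(A)$ and determines $\zeta$. Since $D=0$, Lemma 4 shows that $\zeta$ determines $z$ on the network. Also $F_S(u,\sigma)=1$ on $\mathcal D$, so $u=u^*$. The map in ii) is therefore injective.

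Given $x\in P(A)$, put $\zeta_{(j,l)}=x_j/(\gamma\Delta)$, extend it by Lemma 4, and take $u=u^*$. Then $\sigma=\sigma^*$. The resulting vector satisfies (3) by Proposition 2 iv), and it has cost $K$ by (4). Its entries are sums of numbers $x_j/(\gamma\Delta)$ or, on the frame, multiples of $1/\gamma$. This proves ii). □

### 4.3. Consequences

We use standard expanders (see [3]). There are constants $\Delta_0$ and $h\in(0,1]$ such that, for every $N$, one can construct in polynomial time a $\Delta_0$-regular multigraph on $N$ vertices with $|\delta(S)|\ge h|S|$ whenever $|S|\le N/2$. Let $B_N$ be its signed edge-vertex incidence matrix, with zero rows for loops.

Integrating over level sets gives $\|B_Ny\|_1\ge h\|y-\bar y\mathbf 1\|_1$, where $\bar y$ is a median of $y$. For any real $\beta$ we have $N|\bar y-\beta|\le\|y-\bar y\mathbf 1\|_1+|\mathbf 1^Ty-\beta N|$, and so

$$\|y-\beta\mathbf 1\|_1\le\tfrac2h\|B_Ny\|_1+|\mathbf 1^Ty-\beta N|.\tag{5}$$

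**Theorem 4.** *There is an absolute constant $\varepsilon_0>0$ such that, for every wild pattern and infinitely many $n$, some instance with this pattern, $n$ vertices and $O(n)$ edges has the following properties.*

*i) Every feasible vector of cost at most $(1+\varepsilon_0)\mathrm{LP}$ has at least $\varepsilon_0n$ positive entries.*

*ii) $\mathrm{LP}_Q>(1+\varepsilon_0)\mathrm{LP}$ for all $Q\le\varepsilon_0n$.*

*iii) For every $\varepsilon\in(0,\varepsilon_0]$ there is $Q\ge\varepsilon_0n/\varepsilon$ with $\mathrm{LP}_Q>(1+\varepsilon)\mathrm{LP}$.*

**Proof.** Apply Theorem 3 to $A=B_q$ and $\Delta=\Delta_0$, with $q\ge|T|$ even. Then $n=\Theta(q)$ with absolute constants. Since $\mathbf 1/q\in P(A)$, we have $\mathrm{LP}=K$. By Theorem 3 i) and (5), there is an absolute constant $\Gamma$ such that every feasible $z$ satisfies

$$\|x(z)-\mathbf 1/q\|_1\le\Gamma\left(\frac{w^Tz}{\mathrm{LP}}-1\right).\tag{6}$$

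If $z$ vanishes on at least half of the marked edges, the left side of (6) is at least $1/2$. This gives i).

Put $Q_1=\gamma\Delta_0q/2$. If $z$ is $1/Q$-integral, the entries of $x(z)$ are multiples of $2Q_1/(qQ)$. For $Q\le Q_1$, each is at distance at least $1/q$ from $1/q$. The left side of (6) is then at least 1, which gives ii).

For $Q=tQ_1$ with $t$ odd, each entry is at distance at least $1/(qt)$ from $1/q$. Hence $\mathrm{LP}_Q\ge(1+1/(\Gamma t))\mathrm{LP}$. Taking the largest odd $t<1/(\Gamma\varepsilon)$ gives iii), once $\varepsilon_0$ is small enough. □

For the next result we use a theorem of Petrank [16]. There is a constant $\eta>0$ for which the following task is NP-hard: given a family of triples on $3\nu$ elements, distinguish the case where it contains $\nu$ disjoint triples from the case where it contains at most $(1-\eta)\nu$ disjoint triples.

**Theorem 5.** *There is an absolute constant $\varepsilon_0>0$ such that, for every fixed wild pattern, it is NP-hard to approximate $\mathrm{LP}_Q$ within $1+\varepsilon_0$ when $Q$ is part of the input, even in unary.*

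**Proof.** Let $M$ be the element-triple incidence matrix. Apply Theorem 3 to $A=B_{3\nu}M$ and $\Delta=3\Delta_0$, and take $Q=\gamma\Delta\nu$. If there are $\nu$ disjoint triples, their incidence vector divided by $\nu$ lies in $P(A)$. Then $\mathrm{LP}_Q=K$.

Now let $z$ be any $1/Q$-integral feasible vector, and put $x=x(z)$. The vector $\nu x$ is integral. Call the entries of $y=\nu Mx$ the *loads* of the elements. By (5),

$$\|y-\mathbf 1\|_1\le\tfrac{2\nu}h\|Ax\|_1+3\nu|1-\mathbf 1^Tx|\le\tfrac{3\nu}h\rho_A(x).$$

The triples in the support of $x$ whose elements all have load 1 are disjoint. An element missed by them either has load 0 or lies in a support triple that contains an element of load at least 2. The number of missed elements is therefore at most

$$|\{i:y_i=0\}|+3\sum_{i:y_i\ge2}y_i\ \le\ 6\|y-\mathbf 1\|_1.$$

In Petrank's second case at least $3\eta\nu$ elements are missed, so $\rho_A(x)\ge\eta h/6$. By Theorem 3 i), $\mathrm{LP}_Q$ then exceeds $K$ by an absolute constant. □

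The last theorem allows general coefficients.

**Theorem 6.** *Fix a wild pattern. Let $A$ have $q$ columns of $\ell_1$-norm at most 1, and $s$ nonzero entries, all multiples of $2^{-L}$ for an integer $L\ge1$. In $O(L^2(s+q))$ time one can construct an instance with this pattern and a linear map $z\mapsto x$ such that every feasible $z$ gives $x\ge0$ with*

$$\rho_A(x)\le2250(2L+1)(w^Tz-K).$$

*With edges of weight zero fixed at 1, this map is a bijection from the feasible vectors of cost $K$ onto $P(A)$. In particular, under the same convention, every nonempty rational polytope is affinely isomorphic to the optimal face of an instance with this pattern.*

**Proof.** For each column $j$, expand the numbers $|A_{ij}|$ and $1-\sum_i|A_{ij}|$ in binary. The resulting powers $2^{-l}$ sum to 1. Hence there is a full binary tree with one leaf at depth $l$ for each of them. Extend each leaf by a path down to depth $L$. The $q$ trees have $O(L^2(s+q))$ nodes in total.

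Introduce a variable $\hat x_v$ for each node, and the following equations:

- each node of depth less than $L$ equals the sum of its children;
- two siblings are equal;
- for each $i$, the depth-$L$ nodes arising from row $i$, taken with the signs of their entries $A_{ij}$, sum to zero.

The matrix $\hat A$ of this system is integral, with column norms at most 3. Let $x_j$ be $L+1$ times the variable at the root of tree $j$. The *ideal value* of a node is the value of its root, halved once for each branching above the node. The ideal values on each level of a tree sum to the root value. Thus $\hat x\mapsto x$ maps $P(\hat A)$ bijectively onto $P(A)$.

For arbitrary $\hat x\ge0$, let $R$ be the total residual of the first two kinds of equations, and $R'$ that of the third. A node $v$ with two children $v',v''$ satisfies

$$|\hat x_{v'}-\tfrac12\hat x_v|+|\hat x_{v''}-\tfrac12\hat x_v|=\max\{|\hat x_{v'}+\hat x_{v''}-\hat x_v|,\ |\hat x_{v'}-\hat x_{v''}|\}.$$

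So the total deviation from the ideal values grows, from one level to the next, by at most the residuals of the equations that define the next level. It is therefore at most $R$ on every level. This gives $\|Ax\|_1\le(L+1)(R+R')$ and $|\mathbf 1^Tx-\mathbf 1^T\hat x|\le LR$. Hence $\rho_A(x)\le(2L+1)\rho_{\hat A}(\hat x)$, and we apply Theorem 3 to $\hat A$ with $\Delta=3$.

For the last assertion, translate the polytope and add slack variables to bring it to the form $\{x\ge0:Mx=b\}$. Since it is bounded, one more slack variable and a scaling give $\mathbf 1^Tx=1$. It then equals $P(M-b\mathbf 1^T)$, and a suitable multiple of this matrix has the required form. □

## 5. Conclusion

We classified the patterns for which FGST has solutions of bounded fractionality. The exact and approximate questions have the same answer. A tame pattern always admits an optimal solution with bounded denominators. For a wild pattern, even a $(1+\varepsilon_0)$-approximate solution may need support and common denominator linear in $n$. Thus the large support produced by the scheme of [13] is unavoidable up to a constant factor on some sparse graphs, already for three groups of size two.

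Theorem 6 also shows what a faster scheme would achieve. When $P(A)\neq\emptyset$, one call with $\varepsilon=\Theta(\delta/L)$ on $O(L^2(s+q))$ edges finds $x\ge0$ with $\rho_A(x)\le\delta$. Any dependence on $\varepsilon$ attained for a single wild pattern therefore carries over to these linear systems.

Our constant $\varepsilon_0$ is very small, and we made no attempt to optimize it. It would be interesting to find its best value for the triangle. The instances of Theorem 4 are built from expanders, so it also remains open whether $\mathrm{LP}_Q/\mathrm{LP}$ tends to 1 uniformly over planar graphs for every fixed pattern.
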